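# A Descent Procedure with Equal Basins for Complex Homogeneous Polynomial Equations, with Application to Random Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ consist of $m\le n$ complex homogeneous polynomials of degree at most $d$ in $n+1$ unknowns, scaled so that $\|f\|\le1$ on the unit sphere. We study a damped Levenberg–Marquardt iteration on the sphere with an explicit regularization parameter. In continuous time the residual tends to zero from almost every start. For $m=n$, the basin of each isolated zero has measure exactly its multiplicity divided by the Bézout number $D$. If $m=n$ and at least $pD$ zeros have condition number at most $\mu$, the discrete iteration takes a uniformly random start to an approximate zero, with probability at least $p-\delta$, in a number of steps polynomial in $n,d,\mu,1/\delta$. Consequently a deterministic descent method solves a square Gaussian system with probability $1-\delta$ in a number of steps polynomial in $n,d,1/\delta$. This is the high-probability form of Smale's 17th problem. Exact arithmetic is assumed throughout.

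## I. Introduction

The convergence theory of gradient procedures for nonlinear equations is mostly local. McCormick [16], continuing work of Altman [1] and Fridman [9], proved local linear convergence under a regularity condition for

$$x_{k+1}=P\Big(x_k-\frac{\|f(x_k)\|^2}{\|J^*f(x_k)\|^2}\,J^*f(x_k)\Big),\tag{1}$$

where $J$ is the derivative of $f$ at $x_k$ and $P$ restores a constraint. His experiments on single polynomials in several variables succeeded even from random starts. For systems he reported mixed results, and he suggested that a generally effective process might be built from such schemes. Two developments indicate what one could ask of such a process.

The first concerns a single complex form of degree $d$ in two unknowns. The gradient flow of its modulus divides the Riemann sphere into basins, and the basin of every simple zero has normalized area exactly $1/d$. This is gravitational allocation (cf. [11, 20]).

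The second is Smale's 17th problem [23], which asks for an approximate zero of a random complex system

$$f_1(x)=\dots=f_n(x)=0,\qquad x\in\mathbb C^{n+1},\quad\|x\|=1,$$

in polynomial average time. Its solutions (cf. [5, 7, 8, 12, 13]) use continuation from another system with a known zero. Methods that work on the given system alone are less well understood. Shub and Smale [22] constructed a generically convergent iteration without a polynomial bound, and Armentano and Shub [3] left the average cost of a global Newton homotopy open. Montanari and Subag [18] use second-order descent for real random systems that are underdetermined.

Over the complex numbers, spurious local minima of the residual are not the obstacle. The argument that excludes them goes back to Bott [6] (see [21] for a related result on eigenvectors). The difficulty is that a system may have exponentially many zeros, some very badly conditioned, and a descent method might prefer exactly those. We therefore need to know the distribution of the iterates.

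We show that for one choice of the parameter in the method of Levenberg [14] and Marquardt [15], this distribution is given by a determinant, for every system. The equal-basin property then holds in all dimensions (Theorem 1) and survives discretization with polynomially many steps (Theorems 2 and 3). Random systems are treated in Theorem 4. For a single equation the procedure is (1) with a relaxation factor. For several equations, its linear algebra and its final phase can both be carried out by (1).

The device behind Theorem 1 is Moser's deformation argument [19]. Geometric relatives of that theorem include the full symplectic packings of McDuff and Polterovich [17] and the flows used by Harada and Kaveh [10]. What appears to be new is that a least-squares iteration realizes such a deformation, and that this yields polynomial bounds.

## II. Some Preliminaries

Let $S$ be the unit sphere of $\mathbb C^{n+1}$, let $dx$ be its uniform probability measure, and let $P(x)=x/\|x\|$. Throughout, $f=(f_1,\dots,f_m)$ with $1\le m\le n$, and $f_i$ is a homogeneous polynomial of degree $d_i\ge1$. Put

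$$d=\max d_i,\qquad D=d_1\cdots d_m,\qquad \Delta=\operatorname{diag}(d_i),\qquad \|f\|_\infty=\max_{x\in S}\|f(x)\|.$$

Zeros are regarded as points of projective space $\mathbb P^n$, and subsets of $\mathbb P^n$ are identified with their preimages in $S$. For $x$ in $S$ and $t\ge0$ define

$$J=f'(x)(I-xx^*),\qquad a=\sum_i d_i|f_i(x)|^2,\qquad \lambda=1-ta,\qquad A=\lambda I+tJJ^*.\tag{2}$$

On $\Omega_t=\{x\in S:\lambda>0\}$ define

$$v=-\tfrac12J^*A^{-1}f,\qquad \rho=\lambda^{n-m}\det A.\tag{3}$$

Let $\nu_t$ be the measure with density $\rho$ on $\Omega_t$ and density zero elsewhere. Thus $\nu_0=dx$, and $\|f\|^2\le a<1/t$ on $\Omega_t$.

The vector $v$ is orthogonal to $x$. Multiplying $x$ by a unimodular scalar multiplies $v$ by the same scalar and leaves $a$ and $\rho$ unchanged. Hence these objects descend to $\mathbb P^n$, and divergences may be computed on either space.

**Lemma 1.** *Write $\dot\lambda=\partial_t\lambda+v\cdot\nabla\lambda$. Wherever $\lambda>0$,*

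$$\partial_t\rho+\operatorname{div}(\rho v)=0,\tag{4}$$

$$\dot\lambda=-\lambda\operatorname{Re}\langle A^{-1}f,\Delta f\rangle.\tag{5}$$

*Proof.* Use the chart $y\mapsto[x+y]$, with orthonormal coordinates on $x^\perp$. Put

$$\varphi=\log(1+\|y\|^2)+t\sum_i\frac{|f_i(x+y)|^2}{(1+\|y\|^2)^{d_i}},\qquad b_k=\frac{\partial\varphi}{\partial\bar y_k},\qquad M_{kj}=\frac{\partial b_k}{\partial y_j}.$$

Since $f$ is holomorphic, at $y=0$ we have $M=\lambda I+tJ^*J$ on $x^\perp$ and $\partial_tb=J^*f$. Therefore, at $y=0$,

$$\frac{\det M}{\det M|_{t=0}}=\rho,\qquad -\tfrac12M^{-1}\partial_tb=v.$$

A change of chart alters $\varphi$ only by a pluriharmonic function independent of $t$. The two left sides are thus a function and a vector field that do not depend on the chart, and the identities hold at every point of the chart where $\lambda>0$. Moreover, $\det M|_{t=0}\,dy$ is a constant multiple of the uniform measure.

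The matrix $M$ is a matrix of partial derivatives, so its adjugate satisfies Piola's identity $\sum_j\partial_{y_j}(\operatorname{adj}M)_{jk}=0$. Hence

$$\partial_t\det M=\sum_{j,k}(\operatorname{adj}M)_{jk}\,\partial_{y_j}\partial_tb_k=-2\sum_j\partial_{y_j}(v_j\det M).$$

The left side is real, and the real divergence of a field $(u_j)$ is $2\operatorname{Re}\sum_j\partial_{y_j}u_j$. This proves (4).

For (5), note that $\dot\lambda=-a-2t\operatorname{Re}\langle Jv,\Delta f\rangle$ and that $-2tJv=f-\lambda A^{-1}f$. ∎

We must control what happens near $\lambda=0$. Fix a smooth function $\chi_1$ that equals $0$ on $(-\infty,2]$, equals $1$ on $[3,\infty)$, and has $0\le\chi_1'\le2$. For $0<\varepsilon<1/3$ put

$$\chi(\lambda)=\chi_1(\lambda/\varepsilon),\qquad \psi=|\chi'(\lambda)\dot\lambda|\,\rho.$$

The function $\psi$ vanishes unless $2\varepsilon\le\lambda\le3\varepsilon$. Let $\kappa_1\le\dots\le\kappa_m$ be the eigenvalues of $JJ^*$. From (5) and $\|\Delta f\|\,\|f\|\le da$ we obtain, in that range of $\lambda$,

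$$\psi\le 6da\,\lambda^{n-m}\prod_{i\ge2}(\lambda+t\kappa_i).\tag{6}$$

Because $m\le n$, the right side is bounded for $t\le T$, independently of $\varepsilon$. By dominated convergence,

$$\int_0^T\!\!\int_S\psi\,dx\,dt\to0\qquad\text{as }\varepsilon\to0.\tag{7}$$

**Lemma 2.**

*a) Every $\nu_t$ is a probability measure.*

*b) If $U\subset\mathbb P^n$ is open and $a\ge1/t_0$ on its boundary, then $\nu_t(U)$ is constant for $t\ge t_0$. If also $m=n$ and $U$ contains finitely many zeros, of total multiplicity $k$, this constant is $k/D$.*

*c) If $J$ has rank $m$ at every zero, then $\nu_t$ converges weakly, as $t\to\infty$, to the normalized volume on the zero set.*

*Proof.* For $t\ge t_0$ the function $\chi(\lambda)$ vanishes near the boundary of $U$. By (4),

$$\frac d{dt}\int_U\chi(\lambda)\rho\,dx=\int_U\chi'(\lambda)\dot\lambda\,\rho\,dx.$$

Integrate in $t$, let $\varepsilon\to0$, and use (7). This shows that $\nu_t(U)$ is constant. The same argument with $U=\mathbb P^n$ applies for all $t\ge0$ and proves a).

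Near a zero $z$ at which $J$ has rank $m$, use coordinates $(z,y)$, where $z$ runs over the zero set and $y$ is normal to it. There $\Omega_t$ is a tube of width $O(t^{-1/2})$, in which

$$dx=(n!/\pi^n)(1+o(1))\,dz\,dy.$$

The substitution $w=\sqrt t\,J(z)y$ has real Jacobian $t^m\det J(z)J(z)^*$. The ratio of $\rho$ to this Jacobian tends to $(1-\sum d_i|w_i|^2)^{n-m}$. So the limiting mass per unit volume of the zero set is

$$\frac{n!}{\pi^n}\int_{\sum d_i|w_i|^2<1}\Big(1-\sum d_i|w_i|^2\Big)^{n-m}dw.$$

This does not depend on $z$, which proves c). For $m=n$ it equals $1/D$, which proves b) when the zeros in $U$ are simple.

In the remaining case, approximate $f$ by systems with only simple zeros. Those close enough to $f$ have exactly $k$ zeros in $U$ and satisfy $a\ge1/(2t_0)$ on its boundary. For them $\nu_{2t_0}(U)=k/D$. The set $\{a=1/(2t_0)\}$ for $f$ is null, since $a$ is real analytic and, by a), has infimum zero. Dominated convergence gives the same value for $f$. ∎

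**Theorem 1.** *Consider the equation $\dot x=v(x,t)$ on $S$.*

*a) For almost every $x(0)$ the solution exists for all $t\ge0$, the residual $\|f(x(t))\|$ is nonincreasing, and $\|f(x(t))\|^2<1/t$. If $x(0)$ is uniformly distributed, then $x(t)$ has distribution $\nu_t$.*

*b) If $m=n$, the set of starts whose solutions converge in $\mathbb P^n$ to a given isolated zero of multiplicity $k$ has measure exactly $k/D$.*

*c) If $J$ has rank $m$ at every zero, then almost every solution converges, and for uniform $x(0)$ the limit is uniformly distributed on the zero set.*

*Proof.* By (4), the flow carries the measure $dx$ on the starts that survive until time $t$ to the restriction of $\nu_t$ to their image. If a solution ceases to exist by time $T$, then $\lambda\to0$ along it, so $\chi(\lambda)$ passes from $1$ to $0$. The measure of such starts is therefore at most the integral in (7), for every $\varepsilon$, and so it is zero. Lemma 2a) now identifies the distribution of $x(t)$. Also

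$$\tfrac d{dt}\|f\|^2=-\langle JJ^*A^{-1}f,f\rangle\le0.$$

This proves a).

For b), take a ball $U$ about the zero whose closure contains no other zero, and choose $t_0$ as in Lemma 2b). No solution meets the boundary of $U$ after time $t_0$. Since the residual tends to zero, a solution converges to the given zero exactly when $x(t_0)\in U$. This has probability $k/D$.

Under the hypothesis of c), $JJ^*$ is uniformly positive definite on $\Omega_t$ for large $t$. Hence $\|v\|=O(t^{-3/2})$ and solutions converge. Lemma 2c) gives the distribution of the limit. ∎

*Remark 1.* Complex scalars are essential in (4), because they keep the second derivatives of $f$ out of $M$. The condition $m\le n$ is used in (7). For $n=1$ the field $v$ is a positive multiple of the direction of steepest descent, and b) is gravitational allocation.

## III. The Problem and Procedure

We seek $x$ with $f(x)=0$ and $P(x)=x$, and assume from now on that $\|f\|_\infty\le1$. Given $h,\varepsilon>0$ and $x_0$ in $S$, the procedure is

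$$x_{k+1}=P\Big(x_k-\frac h2\,(\ell_kI+t_kJ^*J)^{-1}J^*f(x_k)\Big),\qquad k=0,1,\dots,N-1,\tag{8}$$

where $J=J(x_k)$ and

$$t_k=kh,\qquad \ell_k=\max\{1-t_ka(x_k),\ \varepsilon\}.$$

For $k\ge1$ this is a Levenberg–Marquardt step with regularization parameter $\ell_k/t_k$ and damping factor $1/(2k)$. For $m=1$ it is (1) with the step multiplied by $h\|J\|^2/(2\ell_k+2t_k\|J\|^2)$.

Individual solutions of the differential equation may separate exponentially, so we do not try to follow them. We compare distributions instead. The norm of a signed measure will mean the $L^1$ norm of its density.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $T\ge1$ and $0<\delta<1$, and choose*

$$\varepsilon=\frac{\delta}{2000\,n^2d^2T},\qquad N\ge\varepsilon^{-c},\qquad h=T/N.\tag{9}$$

*Let $\pi_N$ be the distribution of $x_N$ when $x_0$ is uniform.*

*a) For every $x_0$, the sequence $\|f(x_k)\|$ is nonincreasing.*

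*b) We have $\|\pi_N-\nu_T\|\le\delta$. In particular $\|f(x_N)\|^2<1/T$ with probability at least $1-\delta$.*

*c) If all degrees are equal, then $\pi_N(U)\ge(1-\delta)\nu_T(U)$ for every open $U\subset\mathbb P^n$ with $a\ge1/T$ on its boundary.*

*Proof.* Call a quantity *moderate* if it is bounded by $\varepsilon^{-C}$ for an absolute constant $C$. Since $\|f(z)\|\le e$ for $\|z\|\le1+1/d$, Cauchy's estimates give

$$\|f^{(j)}(z)\|\le C_jd^{\,j}\qquad\text{for }\|z\|\le1+1/(2d).\tag{10}$$

Where $\lambda\ge\varepsilon$ and $t\le T$ we have $\|A^{-1}\|\le1/\varepsilon$. The formulas $\partial A^{-1}=-A^{-1}(\partial A)A^{-1}$ and $\partial\log\det A=\operatorname{tr}(A^{-1}\partial A)$ then show that $v$ is moderate there, as are the first and second derivatives of $v$, $\lambda$, $\chi(\lambda)$ and $\log\rho$.

*One step.* Fix $k$ and write the step (8) as $\Phi_h$, where $\Phi_s(x)=P(x+sV(x))$. The field $V$ is orthogonal to $x$ and equals $v(\cdot,t_k)$ where $\lambda\ge\varepsilon$. Extend $V$ to $\mathbb R^{2n+2}$ by positive homogeneity of degree one. Its Lipschitz constant is moderate.

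If $c$ is large, then for $0\le s\le h$ the map $I+sV$ is a homogeneous bi-Lipschitz homeomorphism. It induces the bi-Lipschitz homeomorphism $\Phi_s$ of $S$, with Jacobian

$$j_s(x)=\det(I+sV'(x))\,\|x+sV(x)\|^{-2n-2}.$$

Since $J^*f=-2(\ell_kI+t_kJ^*J)V$, the function $s\mapsto\|f(\Phi_sx)\|^2$ has derivative at most $-4\varepsilon\|V\|^2$ at $s=0$. Its second derivative is at most a moderate multiple of $\|V\|^2$. This proves a) for large $c$.

Write $\lambda,\rho$ for the values at $(x,t_k)$ and $\lambda^+,\rho^+$ for those at $(\Phi_hx,t_{k+1})$. If $\lambda>\varepsilon$, then by (4) the function

$$s\mapsto\log\rho(\Phi_sx,t_k+s)+\log j_s(x)$$

has derivative zero at $s=0$. Taylor's theorem therefore supplies a moderate $B\ge1$ with the following properties, provided that $c$ is large enough to give $BTh\le\varepsilon/2$. For all $x$ we have $|\lambda^+-\lambda|\le Bh\le\varepsilon/2$, and the same bound holds along the whole step. For $\lambda>3\varepsilon/2$ we have

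$$\Big|\log\frac{\rho^+j_h}{\rho}\Big|\le Bh^2,\qquad |\lambda^+-\lambda-h\dot\lambda|\le Bh^2,\qquad |\chi(\lambda^+)-\chi(\lambda)-h\chi'(\lambda)\dot\lambda|\le Bh^2.\tag{11}$$

Let $\sigma_k$ be the measure with density $\chi(\lambda)\rho$ at time $t_k$. By a change of variables, the distance from $\sigma_{k+1}$ to the image of $\sigma_k$ under $\Phi_h$ is

$$\int_S|\chi(\lambda^+)\rho^+j_h-\chi(\lambda)\rho|\,dx.$$

The integrand vanishes if $\lambda\le3\varepsilon/2$. Otherwise (11) bounds it by $h\psi+3Bh^2\rho$. Taking images does not increase the norm of a signed measure, $\sigma_0=dx$, and each $\nu_t$ has mass one. Summing over the steps gives

$$\|\pi_N-\sigma_N\|\le\int_S\sum_{k<N}h\,\psi(x,t_k)\,dx+3BTh.\tag{12}$$

*The integral in (12).* Only points of $Y=\{x:1-Ta(x)\le3\varepsilon\}$ contribute. Put $\alpha=1/(4n)$, so that $3\varepsilon\le\alpha$, and for $x$ in $Y$ put

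$$q(x)=\alpha^{n-m}\prod_{i=1}^m(\alpha+\kappa_i/a).$$

When $\psi\ne0$ we have $\lambda\le\alpha$ and $t\le1/a$. Hence (6) gives $\psi\le6daq/\alpha$. Since $ha\le hd\le\varepsilon$, there are at most $2\varepsilon/(ha)$ indices $k$ with $2\varepsilon\le1-t_ka\le3\varepsilon$. Thus

$$\sum_{k<N}h\,\psi(x,t_k)\le12\,d\,\varepsilon\,q(x)/\alpha.\tag{13}$$

For $x$ in $Y$, the times at which $\alpha\le\lambda\le2\alpha$ form a subinterval of $[0,T]$ of length $\alpha/a\ge\alpha/d$. On this interval $\rho\ge(1-2\alpha)^mq\ge q/2$. Lemma 2a) therefore gives

$$\frac{\alpha}{2d}\int_Yq\,dx\le\int_0^T\nu_t(S)\,dt=T.\tag{14}$$

By (13) and (14), the integral in (12) is at most $384\,n^2d^2T\varepsilon\le\delta/5$. Hence $\|\pi_N-\sigma_N\|\le\delta/2$, and $\sigma_N$ has mass at least $1-\delta/2$. Since $\sigma_N\le\nu_T$, we also have $\|\nu_T-\sigma_N\|\le\delta/2$. This proves b).

*Equal degrees.* In this case (5) gives $\dot\lambda\le0$. Take any endpoint $x_N$ at which $\lambda>3\varepsilon$ and trace its trajectory backward. We claim that $\lambda>3\varepsilon-(N-k)Bh^2>2\varepsilon$ at step $k$. Indeed, if this holds at step $k+1$, then $\lambda>3\varepsilon/2$ at step $k$, and (11) gives $\lambda\ge\lambda^+-Bh^2$.

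The first inequality of (11) now applies at every step. So the density of $\pi_N$ at $x_N$ is at least $e^{-BTh}\rho(x_N,T)$.

Let $T'=T/(1-3\varepsilon)$. The endpoints under consideration form the set $\Omega_{T'}$, and on it $\rho(x,T)\ge(1-3\varepsilon)^n\rho(x,T')$ by (2) and (3). Using Lemma 2b), we obtain

$$\pi_N(U)\ge e^{-\varepsilon/2}(1-3\varepsilon)^n\,\nu_{T'}(U)\ge(1-\delta)\,\nu_T(U).\qquad∎$$

No regularity of the zeros was needed for Theorem 2. To pass from a small residual to a nearby zero, let $m=n$. Define the *condition number* of a zero as the reciprocal of the least singular value of $J$ there. For $\mu\ge1$, let $Z_\mu$ be the set of zeros with condition number at most $\mu$.

By (10) there is an absolute constant $C_0\ge1$ such that, for $x,x'$ in $S$ and $\|u\|\le1/(2d)$,

$$\|J(x)\|\le C_0d,\qquad \|J(x)-J(x')\|\le C_0d^2\|x-x'\|,\qquad \|f(x-u)-f(x)+f'(x)u\|\le C_0d^2\|u\|^2.$$

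Put $r=1/(25C_0d^2\mu)$. For a zero $\zeta$, let $\tau(x)$ be the tangent of the angle between the lines $\mathbb Cx$ and $\mathbb C\zeta$. As usual, $x$ is an *approximate zero* belonging to $\zeta$ if the iterates of Newton's map $x\mapsto P(x-J^\dagger f(x))$ satisfy $\tau_j\le2^{1-2^j}\tau(x)$. The next lemma is a quantitative form of the familiar local theory.

**Lemma 3.** *Let $\zeta\in Z_\mu$ and $\tau(x)\le r$. Then $\|f(x)\|\ge\tau(x)/(3\mu)$, and $x$ is an approximate zero belonging to $\zeta$. Each step of (1), with $J$ as in (2), multiplies $\tau$ by at most $1-(10C_0d\mu)^{-2}$.*

*Proof.* Choose $u\perp x$ with $x-u\in\mathbb C\zeta$, so that $\|u\|=\tau(x)$. The least singular value of $J=J(x)$ is at least $1/(2\mu)$. Hence

$$\|f-Ju\|\le C_0d^2\|u\|^2\le\tfrac14\|Ju\|.$$

It follows that $\|f\|\ge\|u\|/(3\mu)$ and $\|f-Ju\|\le\|f\|/3$.

For any $p\perp x$ with $\|p\|\le2\|u\|$,

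$$\tau(P(x-p))=\frac{(\|u-p\|^2+\|u\wedge p\|^2)^{1/2}}{|1+\langle p,u\rangle|}\le(1+4r^2)\|u-p\|.\tag{15}$$

For $p=J^\dagger f$ we have $\|u-p\|\le2C_0d^2\mu\|u\|^2$. The new value of $\tau$ is then at most $\tau^2/(2r)$, which proves the assertion about Newton's method.

For $p=sJ^*f$ with $s=\|f\|^2/\|J^*f\|^2\ge(C_0d)^{-2}$, we have

$$\|u-p\|^2=\|u\|^2-2s\operatorname{Re}\langle Ju,f\rangle+s\|f\|^2\le\|u\|^2-\tfrac13s\|f\|^2\le\Big(1-\frac1{27(C_0d\mu)^2}\Big)\|u\|^2.$$

Together with (15), this gives the stated factor. ∎

**Theorem 3.** *Let $m=n$ and $\mu\ge1$. Take $T=36\mu^2/r^2$, choose the parameters by (9) with $N=\lceil\varepsilon^{-c}\rceil$, and let $x_0$ be uniform. For $\zeta$ in $Z_\mu$ let $U_\zeta=\{\tau<r/2\}$. Then*

$$\sum_{\zeta\in Z_\mu}\Big|\Pr(x_N\in U_\zeta)-\frac1D\Big|\le\delta.$$

*In particular, $N$ is bounded by a polynomial in $n,d,\mu,1/\delta$, and $x_N$ is an approximate zero with probability at least $|Z_\mu|/D-\delta$. If all degrees are equal, then $\Pr(x_N\in U_\zeta)\ge(1-\delta)/D$ for every $\zeta$ in $Z_\mu$.*

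*Proof.* By Lemma 3, Newton's method converges to $\zeta$ from every point of $U_\zeta$. Hence these sets are disjoint, and each contains exactly one zero, which is simple. On the boundary of $U_\zeta$ we have

$$a\ge\|f\|^2\ge r^2/(36\mu^2)=1/T.$$

Lemma 2b) gives $\nu_T(U_\zeta)=1/D$, and Theorem 2 completes the proof. ∎

**Corollary 1.** *Suppose that $m=n$ and all degrees are equal. Take $\delta=1/2$ and $0<\beta<1$. With probability at least $1-\beta$, a total of $\lceil2D\log(D/\beta)\rceil$ independent runs produces an approximate zero belonging to every point of $Z_\mu$.*

*Proof.* Each of the at most $D$ points is missed by all runs with probability at most $\beta/D$. ∎

*Remark 2.* Theorem 3 holds for each fixed system and assumes nothing about the zeros outside $Z_\mu$. These may be multiple or may form sets of positive dimension. For a system with only simple zeros, the median condition number controls the work. By comparison, the condition-based bound of [7] involves the largest condition number and the number of monomials.

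## IV. Random Systems and Eigenvalue Problems

The Gaussian system of Smale's problem is $g=(g_1,\dots,g_n)$, where

$$g_i(x)=\sum_{|\alpha|=d_i}\binom{d_i}{\alpha}^{1/2}c_{i\alpha}x^\alpha$$

and the $c_{i\alpha}$ are independent standard complex Gaussian variables. Its distribution is invariant under unitary changes of variable. For fixed $x$ in $S$, the vector $g(x)$ is standard Gaussian. The derivative of $g$ on $x^\perp$ is independent of $g(x)$, and its entries are independent centered Gaussians, of variance $d_i$ in row $i$. We allow an arbitrary system as the mean.

**Theorem 4.** *Let $f^0$ be a square system with degrees $d_i$ and $\|f^0\|_\infty\le1$. Let $0<\eta\le1$, $0<\delta<1/3$, and $f=f^0+\eta g$. Put*

$$R=(6n^2d/\delta)^{1/2},\qquad \mu=\frac R\eta\,(n/\delta)^{1/2}.$$

*Apply (8) to $f/R$ with the parameters of Theorem 3 and an independent uniform start. Then $N$ is bounded by a polynomial in $n,d,1/\eta,1/\delta$, and $x_N$ is an approximate zero of $f$ with probability at least $1-3\delta$. If $f^0=0$, the same holds for the fixed start $x_0=(1,0,\dots,0)$.*

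*Proof.* Every form $p$ of degree $k$ satisfies the reproducing kernel bound

$$\|p\|_\infty^2\le\binom{k+n}{n}\int_S|p|^2dx.$$

Taking $p=g_i^n$ gives

$$\mathbb E\|g_i\|_\infty^{2n}\le\binom{nd+n}{n}\,n!\le(nd+n)^n.$$

Hence $\mathbb E\|g\|_\infty^2\le2n^2d$ and $\mathbb E\|f\|_\infty^2\le6n^2d$. So $\|f/R\|_\infty>1$ with probability at most $\delta$.

Almost surely $f$ has $D$ simple zeros. The following bound on their condition numbers is of a known type [2, 7], and we include its short proof. Regard $J$ as a square matrix on $x^\perp$. The Kac–Rice formula [4] states that, for a nonnegative measurable function $\phi$ of the singular values,

$$\mathbb E\sum_\zeta\phi(J(\zeta))=c_n\int_Sp_x(0)\;\mathbb E\big[|\det J(x)|^2\phi(J(x))\,\big|\,f(x)=0\big]\,dx,$$

where $p_x$ is the density of $f(x)$ and $c_n$ depends only on $n$. The conditioning may be dropped, by independence.

Expand $\det J$ along row $i$, with cofactors $C_{ij}$. Its conditional variance given the other rows shows that

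$$\mathbb E|\det J|^2\ge\eta^2\,\mathbb E\sum_j|C_{ij}|^2.$$

Summing over $i$ gives, for the Frobenius norm,

$$\mathbb E\big[|\det J|^2\|J^{-1}\|_F^2\big]\le n\eta^{-2}\,\mathbb E|\det J|^2.$$

Comparing the choices $\phi=\|J^{-1}\|_F^2$ and $\phi=1$ yields

$$\mathbb E\,\frac1D\sum_\zeta\|J(\zeta)^{-1}\|_F^2\le\frac n{\eta^2}.$$

Thus the expected fraction of zeros of $f/R$ outside $Z_\mu$ is at most $R^2n/(\eta\mu)^2=\delta$. Theorem 3 adds one more $\delta$ to the probability of failure.

Finally, (8) commutes with unitary changes of variable. If $f^0=0$, the probability of success is therefore the same for every fixed start. ∎

Lemma 2b) can also be used to exclude an unwanted zero. We illustrate this with the nonlinear eigenvalue problem $H(u)=\theta u$, which is of the kind that [16] associates with equality constraints. No nondegeneracy of the eigenvectors is required.

**Corollary 2.** *Let $H:\mathbb C^n\to\mathbb C^n$ be a homogeneous polynomial map of degree $d\ge2$ with $\|H(u)\|\le\|u\|^d$. Apply (8)–(9), with $T\ge4^{d+2}$ and a uniform start, to*

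$$f(u,z)=\tfrac12\big(H(u)-z^{d-1}u\big).$$

*Write $x_N=(u,z)$. With probability at least $1-d^{-n}-\delta$, the unit vector $\hat u=u/\|u\|$ and the scalar $\theta=(z/\|u\|)^{d-1}$ are defined and satisfy*

$$\|H(\hat u)-\theta\hat u\|\le2^{d+1}T^{-1/2}.$$

*Proof.* The set $U=\{(u,z)\in S:\|u\|<1/2\}$ contains only the zero $(0,1)$, which is simple. On its boundary,

$$\|f\|\ge2^{-d-1}\big(3^{(d-1)/2}-1\big)\ge2^{-d-2}.$$

Hence $\nu_T(U)=d^{-n}$. By Theorem 2, with the stated probability we have both $\|u\|\ge1/2$ and $\|f(x_N)\|<T^{-1/2}$. Dividing by $\|u\|^d$ gives the result. ∎

## V. Computational Considerations

The correction in (8) equals $-\frac h2J^*y$, where $y$ solves

$$\tilde Ay=f(x_k),\qquad \tilde A=\ell_kI+t_kJJ^*.$$

No factorization is needed for this. Starting from $y=0$, one may use the linear form of (1),

$$y\leftarrow y-\frac{\|w\|^2}{\|\tilde Aw\|^2}\,\tilde Aw,\qquad w=\tilde Ay-f(x_k),\tag{16}$$

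stopping early if $w=0$.

**Theorem 5.** *There is an absolute constant $c'$ with the following property. In the setting of Theorem 2, let $0<\gamma<1$, and replace each linear solution by $\lceil\varepsilon^{-c'}\log(2/\gamma)\rceil$ steps of (16). Then, for every start, the resulting endpoint lies within $\gamma$ of $x_N$.*

*Proof.* A step of (16) reduces the squared error by $\|w\|^4/\|\tilde Aw\|^2$. This is at least the fraction $(\varepsilon/\|\tilde A\|)^2$ of that squared error. The initial error is at most $1/\varepsilon$, and $\|\tilde A\|$ and $\|J\|$ are moderate. So the field $V$ is obtained with error at most $\beta<1$ after a moderate multiple of $\log(2/\beta)$ steps.

Both the exact and the computed corrections are orthogonal to the point at which they are applied, and $P$ is nonexpansive outside the open unit ball. Let $L$ be a moderate Lipschitz constant for all the fields $V$. The distances $e_k$ between the two trajectories satisfy

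$$e_{k+1}\le(1+hL)e_k+h\beta.$$

Hence $e_N\le\beta T\exp(LT)$, and it suffices to take $\beta=\gamma T^{-1}\exp(-LT)$. ∎

With $\gamma=r/4$, the computed endpoint satisfies the hypothesis of Lemma 3 whenever $x_N\in U_\zeta$. Iteration (1) then reduces $\tau$ below $2^{-b}$ in $O(d^2\mu^2b)$ further steps. The success probabilities of Theorems 3 and 4 are thus attained by a process that stores only $O(n)$ numbers. It uses polynomially many evaluations of $f$ and products of $f'$ or $f'^*$ with a vector.

*Remark 3.* The exponents obtained here are large and have not been optimized. On Gaussian input they do not improve on the step count of [13], and no numerical experiments are reported. Theorem 4 bounds the work outside an event of probability $3\delta$, polynomially in $1/\delta$; it does not bound the mean running time. For two or more equations, the global results concern (8), and no such claim is made for (1) alone. Finally, the start must be complex, and the zeros found are in general complex even when the coefficients are real.
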